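\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Succ}{\mathrm{succ}}

\title{The price of polynomial time in Top-$m$ identification\\ for linear bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the advantage that features give in PAC Top-$m$ identification can be obtained in polynomial time. It cannot, although the arms are listed explicitly, the parameter ranges over a Euclidean ball, and the noiseless problem is sorting. Under the randomized Exponential Time Hypothesis, every efficient algorithm fails on some sets of $K$ arms whose minimax sample complexity at accuracy $\eps$ is zero, even if it gets any polynomial number of samples and only has to reach accuracy $K^{\Omega(1)}\eps$. A similar separation holds on an explicit sequence of arm sets, with free preprocessing, if factoring is hard. Conversely, against high-confidence algorithms, a polynomial loss in accuracy and in samples always suffices. The loss in accuracy becomes logarithmic when $m\le K/2$.
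\end{abstract}

\section{INTRODUCTION}

In a multi-armed bandit, a learner draws noisy samples from $K$ arms with unknown means. In \emph{Top-$m$ identification}, it must return $m$ arms, none of which is more than $\eps$ below the $m$-th largest mean. Without further information, the worst-case cost of this task is of order $K/\eps^2$ samples, up to logarithms \citep{kalyanakrishnan}. In a \emph{linear} bandit, the mean of arm $i$ is $x_i^\top\theta$, where the feature vector $x_i\in\R^N$ is known and $\theta$ is an unknown vector of bounded norm. One hopes that features make the task much cheaper.

\citet{reda} gave the first algorithms for this problem, with drug repurposing in mind. Their algorithms are fast and rely on confidence bounds on pairwise gaps. They did not aim at optimal sample complexity, because the optimization problems behind optimal methods seemed intractable for $m>1$. This leaves open whether speed and optimality are really in conflict. We show that they are, and by more than any polynomial factor.

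\paragraph{Related work} For $\eps=0$, \citet{reda2} showed that the instance-dependent lower bound is tractable and matched it as the error probability $\delta$ tends to zero. For $\eps>0$, several answers are correct. \citet{degenne} then obtain asymptotic optimality by a method that ranges over all answers, of which there are $\binom Km$ here. \citet{jourdan} treat linear bandits with $m=1$. Also for $m=1$, and with unbounded $\theta$, \citet{maiti} study the minimax sample complexity of a given arm set. In combinatorial semi-bandits, \citet{tzeng} reconciled asymptotic optimality with polynomial time. We know of no published result that separates efficient from unrestricted algorithms for Top-$m$ identification.

Such separations are known elsewhere: in concept learning under cryptographic assumptions \citep{decatur}, in sparse regression \citep{zhang}, and, under the low-degree conjecture, in estimation over a specially built convex body \citep{neykov}. The closest in method is due to \citet{kane}, for reinforcement learning with exponentially many states. We borrow their strategy of reducing from satisfiability with a unique solution, and of running the learner on rewards that do not depend on that solution. Our encoding applies the relaxation of \citet{sherali} to the multilinear extension of an assignment \citep{babai}. Using a random point of that extension as a fingerprint is a classical idea from two-prover proofs \citep{feige}. Repeating an inequality to make it mandatory is standard for maximum feasible subsystems \citep{amaldi}.

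\paragraph{Contributions} Our main result, Theorem~\ref{th:main}, separates efficient algorithms from the \emph{minimax} sample complexity of an arm set. The ratio exceeds every polynomial, even when accuracy is relaxed by a polynomial factor. The algorithm does not have to certify its answer: guessing one is already hard. Corollary~\ref{cor:local} transfers this to the instance-dependent setting of \citet{reda}, with $m$ at most an arbitrarily small power of $K$. Theorem~\ref{th:explicit} gives a separation on explicit arms, where the hard computation is posed by the data. Theorem~\ref{th:upper} gives efficient algorithms. They show that a polynomial loss of accuracy is the right order in general, and that a logarithmic loss suffices when $m\le K/2$ and the benchmark has high confidence. Theorem~\ref{th:half} shows that this last result needs both the high confidence and some loss of accuracy.

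\paragraph{Notation} We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean norm, $\B$ for its unit ball, $e_i$ for the canonical basis vectors, and $\F$ for the field with $p$ elements.

\section{SETTING}

An \emph{instance} $I$ consists of rational features $x_1,\dots,x_K\in\B\subset\R^N$, not necessarily distinct, an integer $1\le m<K$ and a rational $\eps\in(0,1/2]$. The parameter $\theta\in\B$ is unknown. Pulling arm $i$ returns $x_i^\top\theta$ plus independent standard Gaussian noise. This is the model of \citet{reda} with $L=S=\sigma=1$.

Let $q(\theta)$ be the $m$-th largest of the means $x_i^\top\theta$. The function $q$ is defined on all of $\R^N$, and it is $1$-Lipschitz and positively homogeneous. Arm $i$ is \emph{$\eps$-good} at $\theta$ if $x_i^\top\theta\ge q(\theta)-\eps$. A set is $\eps$-good if all its arms are.

An algorithm samples adaptively, stops after $\tau$ samples and returns a set $\hat S$ of $m$ arms. It is \emph{$(\eps,m,\delta)$-PAC} if, at every $\theta\in\B$, it returns an $\eps$-good set with probability at least $1-\delta$. The minimax sample complexity of the instance is
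\[
T^*(I,\delta)\triangleq\inf_{(\eps,m,\delta)\text{-PAC algorithms}}\ \sup_{\theta\in\B}\bE_\theta[\tau].
\]
To allow an algorithm $T$ samples and a loss of accuracy $\kappa\ge1$, we write
\[
\Succ_\theta(T,\kappa)\triangleq\bP_\theta\big(\tau\le T\text{ and }\hat S\text{ is $\kappa\eps$-good at }\theta\big).
\]
Upper bounds on this quantity apply to fixed-budget and fixed-confidence algorithms alike.

\begin{definition}[Efficient algorithm]
A randomized algorithm is efficient if, for some constant $A$, its running time up to any round $t$ is at most $(|I|+t)^A$, where $|I|$ is the bit length of its input.
\end{definition}

Such an algorithm reads polynomially many bits of each reward. For a known rational $\theta$, it can therefore be simulated with polynomial overhead and negligible error in total variation. We do not mention this error again.

The randomized Exponential Time Hypothesis (rETH) states that, for some $s>0$, no randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{s\nu})$. We use two known results on 3-CNF formulas with exactly one satisfying assignment. Under rETH, there is $s_*>0$ such that this assignment cannot be found with constant probability in time $O(2^{s_*\nu})$ \citep{calabro}. Unless $\mathrm{NP}=\mathrm{RP}$, it cannot be found with constant probability in polynomial time \citep{valiant}. We also use a standard change of measure, proved in Appendix~\ref{app:tech}.

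\begin{lemma}\label{lem:com}
Let $\Delta_i=|x_i^\top(\theta-\lambda)|$, and let $N_i(T)$ count the pulls of arm $i$ in the first $T$ rounds. For every event $E$ determined by these rounds and by the internal randomness of the algorithm,
\[
|\bP_\theta(E)-\bP_\lambda(E)|\le\frac12\Big(\sum_i\bE_\theta[N_i(T)]\Delta_i^2\Big)^{1/2}
\quad\text{and}\quad
\bP_\theta(E)^2\le e^{T\max_i\Delta_i^2}\,\bP_\lambda(E).
\]
\end{lemma}

\section{ENCODING CONSTRAINTS AS ARMS}

It is easy to hide a solution in the best arms at one parameter. For a minimax separation, the same arms must also be nearly best at every other parameter that a few samples cannot rule out. This includes parameters that encode nothing. We obtain it from a rigidity property of a linear relaxation.

\subsection{Local distributions}

Let $\ell\ge12$ and $n=2^\ell$, and let $p\ge250n\ell$ be prime. An \emph{assignment} is a map $a:\{0,1\}^\ell\to\F$. We identify it with its multilinear extension to $\F^\ell$. For $U\subseteq\F^\ell$ with $|U|\le4$, let $\Sigma_U\subseteq\F^U$ be the linear space of all restrictions $a_U$ of assignments. Let $d$ be the number of pairs $(U,\beta)$ with $\beta\in\Sigma_U$, so that $p^{\ell+1}\le d\le p^{4\ell+4}$.

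Let $\cL\subseteq\R^d$ be the linear space of vectors with consistent marginals:
\[
z(U',\beta')=\sum_{\beta\in\Sigma_U:\ \beta_{U'}=\beta'}z(U,\beta)\qquad\text{for all }U'\subseteq U,\ \beta'\in\Sigma_{U'}.
\]
The coordinate of $U=\emptyset$ is the \emph{mass} $z_0$. For singletons we write $z(u,b)$, with $u\in\F^\ell$ and $b\in\F$. An assignment $a$ gives a vector $z^a\in\cL$ of mass one, namely $z^a(U,\beta)=\mathbf 1\{\beta=a_U\}$. The average $\bar z$ of all the $z^a$ has coordinates $1/|\Sigma_U|\in[p^{-4},1]$.

A nonnegative vector of $\cL$ need not be a mixture of the $z^a$. Still, if it has as many heavy singleton coordinates as an assignment does, then one assignment is almost as heavy \emph{everywhere}.

\begin{lemma}\label{lem:atom}
Let $z\in\cL$ be nonnegative and let $t>0$. If $z(u,b)\ge t$ for at least $p^\ell$ pairs $(u,b)$, then there is an assignment $a$ such that
\[
z(U,a_U)\ge t-\frac{3n\ell z_0^2}{pt}\qquad\text{for every $U\subseteq\F^\ell$ with }|U|\le3.
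\]
\textnormal{(proof in Appendix~\ref{app:tech})}
\end{lemma}

\subsection{The instance}

A \emph{system} $\Phi$ is a list of forbidden patterns $(U,\beta)$, where $U\subseteq\{0,1\}^\ell$ and $1\le|U|\le3$, together with $r\ge0$ distinct \emph{public} points $v_1,\dots,v_r\in\{0,1\}^\ell$. Values other than $0$ and $1$ are forbidden at public points. A \emph{solution} is an assignment with no forbidden pattern, and its \emph{public part} is $(a(v_i))_{i\le r}$. The system is \emph{unambiguous} if distinct solutions have distinct public parts. For $r=0$, this means that it has at most one solution. Set
\[
\kappa_p=\Big\lfloor\sqrt{\tfrac{p}{250n\ell}}\Big\rfloor,\qquad
\alpha=\frac1{6\kappa_p},\qquad
\gamma=\frac{\eps}{5\alpha},\qquad
M=p^5,\qquad k=p^{\ell+1}-p^\ell.
\]
Then $\kappa_p\eps<\gamma\le p\eps/10$, $\alpha\ge1/p$ and $M-1\ge2p^4/\alpha$.

The parameter is $\theta=(\theta_0,\theta_1,\dots,\theta_r,h)$ with $h\in\R^d$. Let $\Pi$ be the orthogonal projection on $\{z\in\cL:z_0=0\}$, which is a rational matrix. Define the following linear functions of $\theta$:
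\[
z=2\theta_0\bar z+2d\,\Pi h\in\cL,\qquad w_{i,1}=4r\theta_i-z_0,\qquad w_{i,0}=z_0-w_{i,1}\qquad(i\in[r]).
\]
On $\B$ we have $z_0=2\theta_0\le2$. Table~\ref{tab:arms} lists the arms of the instance $I(\Phi)$ by their means, which determine their features. We choose $m$ so that
\[
K-m=r(k+1)+k.
\]

\begin{table}[h]
\centering
\caption{Arms of $I(\Phi)$. The indices $(i,b)$ range over $[r]\times\{0,1\}$.}\label{tab:arms}
\smallskip
\begin{tabular}{l|l|l|l}
\textbf{Type}&\textbf{Indexed by}&\textbf{Mean}&\textbf{Copies}\\\hline
candidate&$(u,b)\in\F^\ell\times\F$&$\gamma z(u,b)$&$1$\\
switch&$(i,b)$&$\gamma(z_0-Mw_{i,1-b})$&$k+1$\\\hline
sign guard&every $(U,\beta)$&$\gamma(z_0+Mz(U,\beta))$&$(r+1)(k+1)$\\
constraint guard&forbidden $(U,\beta)$&$\gamma(z_0-Mz(U,\beta))$&$(r+1)(k+1)$\\
link guard&$(i,b)$&$\gamma(z_0+Mw_{i,b}-Mz(v_i,b))$&$(r+1)(k+1)$\\
probe guard&$0\le i\le r$&$\theta_i$&$(r+1)(k+1)$
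\end{tabular}
\end{table}

The number $K$ does not depend on $\eps$. There are between $d$ and $3d$ guards before copying, so
\begin{equation}\label{eq:size}
N\le dp^\ell\le K\le p^{5\ell+6}\qquad\text{and}\qquad K-m\le K/d.
\end{equation}
We always take $\eps\le1/K$. Each coordinate of $z$ is a linear form of norm at most $3d$, and each $w_{i,b}$ has norm at most $8d$. So the probes have norm $1$, and all other features have norm at most $12\gamma Md\le1/8$. Gaussian elimination builds the instance in time polynomial in $K$ and in the bit length of $\eps$, with an exponent that does not depend on $\ell$.

For an assignment $a$, let $\cC_a$ be the set of the $p^\ell$ candidates $(u,a(u))$.

\subsection{The instance is statistically easy}

\begin{lemma}\label{lem:easy}
If $\Phi$ is unambiguous, then $T^*(I(\Phi),\delta)\le p^{15}\ln(p/\delta)$. If moreover $r=0$, then one fixed set of $m$ arms is $\eps$-good at every $\theta\in\B$.
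\end{lemma}

\begin{proof}
Call the mean of an arm divided by $\gamma$ its \emph{value}, and let $Q=q(\theta)/\gamma$. An arm is $\eps$-good if its value is at least $Q-5\alpha$.

The algorithm is as follows. If $r\ge1$, pull each of the $r+1$ probes $\lceil2p^{14}\ln(2(r+1)/\delta)\rceil$ times. This takes at most $p^{15}\ln(p/\delta)$ samples. With probability at least $1-\delta$, it estimates $\theta_0,\dots,\theta_r$ within $p^{-7}$, and hence every switch value within $(2+M(4r+4))p^{-7}\le\alpha$. We work on this event. If $r=0$, take no sample.

Discard all copies of the $r$ switches with the lowest estimates. If the remaining switches are of the form $(i,y_i)_{i\in[r]}$, and $y$ is the public part of a solution $a$, discard the $k$ candidates outside $\cC_a$. Otherwise discard any $k$ candidates. Return the remaining $m$ arms.

The analysis rests on one fact:
\begin{equation}\label{eq:count}
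\text{at most $r(k+1)+k$ arms have value strictly below $Q$.}
\end{equation}
In particular, every guard has value at least $Q$, and at most $r$ switches lie below $Q$. If a returned switch had value below $Q-2\alpha$, the $r$ discarded ones would also lie below $Q$, which is impossible. So all returned guards and switches are $\eps$-good. If every candidate is $\eps$-good, we are done. Assume from now on that some candidate has value below $Q-5\alpha$.

\emph{The vector $z$ is almost nonnegative.} Let $\zeta=\max(0,-\min_{U,\beta}z(U,\beta))$. Our assumption gives $Q>5\alpha-\zeta$. If $\zeta>0$, a sign guard gives $Q\le2-M\zeta$, so $(M-1)\zeta<2$. In all cases $p^4\zeta\le\alpha$ and $Q>4\alpha$. The sign guard of $U=\emptyset$ then gives $z_0>0$.

\emph{Many candidates are heavy.} The values of the switches $(i,0)$ and $(i,1)$ add up to $(2-M)z_0<0$. So one of them, say $(i,1-y_i)$, is negative. These switches account for $r(k+1)$ arms in \eqref{eq:count}. Hence every switch $(i,y_i)$, and at least $p^\ell$ candidates, have value at least $Q$. Since $Q>4\alpha$, the algorithm keeps exactly the switches $(i,y_i)$.

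\emph{One assignment is heavy.} The vector $z'=z+p^4\zeta\bar z\in\cL$ is nonnegative, has mass at most $3$, and satisfies $z\le z'\le z+\alpha$ coordinatewise. Apply Lemma~\ref{lem:atom} to $z'$ with $t=Q$. Its error term is at most $27n\ell/(4\alpha p)\le\alpha$, because $p\ge243n\ell\kappa_p^2$. We get an assignment $a$ with
\begin{equation}\label{eq:heavy}
z(U,a_U)\ge Q-2\alpha>2\alpha\qquad\text{whenever }|U|\le3.
\end{equation}

\emph{It is the one that the algorithm chooses.} If $a$ had a forbidden pattern, its constraint guard would have value below $2-2M\alpha<0$, whereas guards have value at least $Q$. So $a$ is a solution. Suppose that $a(v_i)=1-y_i$ for some $i$. The values of the switch $(i,y_i)$ and of the link guard $(i,1-y_i)$ then add up to $2z_0-Mz(v_i,a(v_i))<4-2M\alpha<0$, although both are at least $Q$. So $a$ has public part $y$. As $\Phi$ is unambiguous, the algorithm keeps $\cC_a$, which is $\eps$-good by \eqref{eq:heavy}.
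\end{proof}

\subsection{A good answer reveals a solution}

For $y\in\{0,1\}^r$ and a solution $a$ with public part $y$, define
\[
\theta^y=\Big(\frac12,\Big(\frac{1+y_i}{4r}\Big)_{i\in[r]},\,0\Big),\qquad
\theta^a=\Big(\frac12,\Big(\frac{1+y_i}{4r}\Big)_{i\in[r]},\,\frac{z^a-\bar z}{2d}\Big).
\]
Each of the three blocks has norm at most $1/2$, so both vectors lie in $\B$. The first can be written down without knowing $a$.

\begin{lemma}\label{lem:hard}
Suppose that an algorithm satisfies $\Succ_{\theta^a}(\eps^{-2}/K,\kappa_p)\ge1/10$ on $I(\Phi)$. When it is run at $\theta^y$, with probability at least $1/20$ it stops within $\eps^{-2}/K$ rounds and the candidates it returns are exactly $\cC_a$.
\end{lemma}

\begin{proof}
At $\theta^a$ we have $z=z^a$ and $w_{i,b}=\mathbf 1\{y_i=b\}=z^a(v_i,b)$. So the guards, the switches $(i,y_i)$ and the candidates in $\cC_a$ all have mean at least $\gamma$. These are exactly $m$ arms, and all others have mean at most $0$. Since $\gamma>\kappa_p\eps$, they form the only $\kappa_p\eps$-good set of $m$ arms.

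Between $\theta^a$ and $\theta^y$, no mean changes by more than $\gamma M\le p^6\eps/10$. Since $K\ge p^{12}$, Lemma~\ref{lem:com} shows that the probability of returning this set within $\eps^{-2}/K$ rounds changes by at most $1/20$.
\end{proof}

\section{THEORETICAL GUARANTEES}

\subsection{Lower bounds for efficient algorithms}

In the next statements $\eps=K^{-C}$ with $C$ arbitrary. The budget $\eps^{-2}/K$ can therefore exceed any prescribed polynomial in $K$ and $N$.

\begin{theorem}\label{th:main}
Assume rETH. For every efficient algorithm $\cA$ and every integer $C\ge1$, there are $c>0$ and instances with arbitrarily large $K$, $N\le K$ and $\eps=K^{-C}$ such that:

\textnormal{\textbf{(i)}} one fixed set of $m$ arms is $\eps$-good at every $\theta\in\B$, so that $T^*(I,\delta)=0$ for all $\delta$;

\textnormal{\textbf{(ii)}} at some $\theta\in\B$, algorithm $\cA$ has $\Succ_\theta(\eps^{-2}/K,K^c)<1/10$.
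\end{theorem}

\begin{proof}
Building $I(\Phi)$ and simulating $\cA$ for $\eps^{-2}/K$ rounds takes time at most $K^B$, where $B$ depends only on $\cA$ and $C$. Fix $\ell\ge12$ such that $B(5\ell+6)2^{-\ell}<s_*$, and let $c=1/(15\ell+18)$.

Take a uniquely satisfiable 3-CNF formula on $\nu$ variables. Split the variables into $n=2^\ell$ blocks of size at most $\lceil\nu/n\rceil$. Take a prime $p$ with $2^{\lceil\nu/n\rceil}<p\le2^{\nu/n+2}$, and encode the truth values of each block as an element of $\F$. Forbid the elements that encode nothing. Each clause meets at most three blocks, and we forbid the patterns on these blocks that falsify it. The resulting system has $r=0$ and exactly one solution $a$. So \textbf{(i)} holds by Lemma~\ref{lem:easy}.

For large $\nu$ we have $p\ge250n\ell$ and $\kappa_p\ge p^{1/3}\ge K^c$, by \eqref{eq:size}. Suppose that \textbf{(ii)} failed at $\theta^a$ for all such formulas with $\nu$ large. By Lemma~\ref{lem:hard}, simulating $\cA$ at $(1/2,0)$ would reveal $a$ with probability at least $1/20$. This takes time $K^B\le2^{B(5\ell+6)(\nu/n+2)}=O(2^{s_*\nu})$, which contradicts rETH.
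\end{proof}

The exponent decays slowly with the running time: for the constant $A\ge2$ of Definition~1, the proof gives $c=\Omega(1/\ln(AC))$. These instances have $m=K-o(K)$. Theorem~\ref{th:upper} will show that, for a minimax statement of this strength, $m>K/2$ is unavoidable. For instance-dependent guarantees, $m$ can be small.

\begin{corollary}\label{cor:local}
Assume rETH. For every efficient $\cA$, every integer $C\ge1$ and every $\eta>0$, there are $c>0$ and instances with arbitrarily large $K$, $m\le K^\eta$ and $\eps=K^{-C}$ such that:

\textnormal{\textbf{(i)}} for every $\delta$, some $(\eps,m,\delta)$-PAC algorithm stops after $\lceil128\ln(2/\delta)\rceil$ samples with probability at least $1-\delta$, at every $\theta\in\B$ with $\theta_0\ge1/2$;

\textnormal{\textbf{(ii)}} at one such $\theta$, algorithm $\cA$ has $\Succ_\theta(\eps^{-2}/K,K^c)<1/10$.
\end{corollary}

\begin{proof}
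Let the instance of the previous proof have $K_0$ arms, and let $K=K_0^{\lceil1/\eta\rceil}$. Build it with $\eps=K^{-C}$ and add $K-K_0$ arms of mean $-\theta_0$. When $\theta_0\ge1/4$, the new arms lie below all the old ones. So $q$ is unchanged and the fixed set of Lemma~\ref{lem:easy} is $\eps$-good.

For \textbf{(i)}, pull the probe $\lceil128\ln(2/\delta)\rceil$ times. Return the fixed set if the average is at least $3/8$, and otherwise run any $(\eps,m,\delta/2)$-PAC algorithm. Each one-sided deviation of $1/8$ has probability at most $\delta/2$, which gives both correctness and the stopping time.

For \textbf{(ii)}, the new arms have mean $-1/2$ at both $\theta^a$ and $\theta^y$, so Lemma~\ref{lem:hard} still holds. Repeat the previous proof with $B$ multiplied, and $c$ divided, by $\lceil1/\eta\rceil$.
\end{proof}

In Theorem~\ref{th:main} the formula is written in the features, so unlimited preprocessing of the arms would remove the difficulty. In the next result the arms are fixed, and the input of the hard problem arrives through the rewards.

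\begin{theorem}\label{th:explicit}
There is $c>0$ such that, for every integer $C\ge1$, there is a sequence of instances $(I_r)$ with $N\le K\to\infty$ and $\eps=K^{-C}$, computable in time polynomial in $K$, such that:

\textnormal{\textbf{(i)}} $T^*(I_r,\delta)\le K^{o(1)}\ln(2/\delta)$, uniformly in $C$ and $\delta$;

\textnormal{\textbf{(ii)}} if an efficient algorithm has $\Succ_\theta(\eps^{-2}/K,K^{c/\ln\ln K})\ge1/10$ on $I_r$ for all $\theta\in\B$ and all large $r$, then $r$-bit integers can be factored in randomized time $\exp(O(r^{1/4}\ln r))$.

If the algorithm also receives polynomial-size advice about the instance, \textnormal{\textbf{(ii)}} holds with advice that depends only on $r$.
\end{theorem}

\begin{proof}
Primality is decidable in polynomial time \citep{agrawal}. So a uniform circuit of size $r^{O(1)}$ and fan-in two checks that a string is the canonical encoding of the sorted prime factorization of an $r$-bit integer $y$. Use one point of $\{0,1\}^\ell$ per wire, with $\ell=\Theta(\ln r)$, and let the bits of $y$ be public. Require that all values are Boolean, that gates are computed correctly, that the output is $1$ and that unused points are $0$. This system is unambiguous.

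Let $p$ be the first prime above $2^{r^{1/4}}$. For large $r$ we have $p\ge250n\ell$ and $\kappa_p\ge p^{1/3}$. By \eqref{eq:size}, $\ln K=\Theta(r^{1/4}\ln r)$, so $p=K^{\Theta(1/\ln\ln K)}$. Lemma~\ref{lem:easy} gives \textbf{(i)}. To factor $y$, simulate the algorithm at $\theta^y$. By Lemma~\ref{lem:hard}, this reveals the factors with probability at least $1/20$, in time $K^{O(1)}$. The instance does not depend on $y$, so neither does the advice.
\end{proof}

For comparison, the number field sieve takes heuristic time $\exp(r^{1/3+o(1)})$. The same proof applies to any NP search problem with unique witnesses, and with any positive exponent in place of $1/4$.

\subsection{Upper bounds}

The algorithms below compete with any high-confidence algorithm. They need to know its budget $T_0$, but nothing else about it.

\begin{theorem}\label{th:upper}
Let $T_0$ be an integer with $T_0>T^*(I,1/(11K^2))$. Given $I$, $T_0$ and $\delta$, an efficient non-adaptive algorithm that uses $O(NT_0\ln(2K/\delta)+N^2)$ samples is $(\kappa\eps,m,\delta)$-PAC, where:

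\textnormal{\textbf{(i)}} $\kappa=O(K-m)$ for every $m$;

\textnormal{\textbf{(ii)}} $\kappa=O(\ln(1/\eps))$ if $m\le K/2$.

\noindent\textnormal{(proof in Appendix~\ref{app:upper})}
\end{theorem}

Both algorithms sample from a G-optimal design. They compute an estimate $\hat\theta\in\B$ such that, with probability at least $1-\delta$, the error $\theta-\hat\theta$ lies in
\[
\cH\triangleq\big\{h:\ \|h\|\le2,\ \max_i|x_i^\top h|\le3\rho\big\},\qquad\rho\triangleq(2T_0)^{-1/2}.
\]
They differ in their recommendation rule.

\paragraph{Elimination rule, for (i)} Start from $R=[K]$. Let $g_R(\lambda)$ be the average of the $|R|-m+1$ smallest values of $x_i^\top\lambda$ over $i\in R$. This function is concave. While $|R|>m$ and some $j\in R$ satisfies $\max_{\lambda\in\hat\theta+\cH}(g_R(\lambda)-x_j^\top\lambda)>3\eps$, remove $j$ from $R$. Return any $m$ arms of $R$.

\paragraph{Pivot rule, for (ii)} Let $W(i,j)=\max_{h\in\cH}(x_i-x_j)^\top h$. This plays the role of the paired width of \citet{reda}. Choose the \emph{pivot} $j$ that maximizes the $m$-th largest value of
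\[
x_i^\top\hat\theta-W(i,j),\qquad i\in[K].
\]
Return the $m$ arms with the largest values for this pivot.

\subsection{The case $m\le K/2$}

By Theorem~\ref{th:main}, the restriction on $m$ in Theorem~\ref{th:upper}(ii) cannot be removed. Neither can the loss of accuracy, nor the requirement that the benchmark has a small error probability.

\begin{theorem}\label{th:half}
There are absolute constants $c_1,c_2>0$ with the following property. Let $\cA$ be efficient and let $C\ge1$ be an integer. Each statement below holds for some instances with arbitrarily large $K$, $N\le K$, $m\le K/2$ and $\eps=K^{-C}$, and some $\theta\in\B$.

\textnormal{\textbf{(i)}} Unless $\mathrm{NP}=\mathrm{RP}$: $T^*(I,\delta)=0$ for all $\delta$, and $\Succ_\theta(c_1K\eps^{-2},1)<9/10$.

\textnormal{\textbf{(ii)}} Under rETH, for any fixed $\delta\in(0,1)$: $T^*(I,\delta)=0$, and $\Succ_\theta(\eps^{-2}/K,K^{1/(\ln\ln K)^{c_2}})<1/10$.

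\noindent\textnormal{(proof in Appendix~\ref{app:half})}
\end{theorem}

Uniform sampling, which ignores the features, needs only $O(K\eps^{-2}\ln(K/\delta))$ samples. So in \textbf{(i)} the features make the problem free, while an efficient algorithm gains at most a logarithmic factor from them. Table~\ref{tab:summary} collects the minimax results.

\begin{table}[h]
\centering\small
\caption{Can an efficient algorithm with the given samples and loss of accuracy match the benchmark?}\label{tab:summary}
\smallskip
\begin{tabular}{l|l|l|l|l|l}
$m$&\textbf{Benchmark $\delta$}&$T^*$&\textbf{Samples}&\textbf{Loss $\kappa$}&\textbf{Answer}\\\hline
$K-o(K)$&any&$0$&$\eps^{-2}/K$&$K^c$&no (Th.~\ref{th:main})\\
$K-o(K)$&any&$K^{o(1)}\ln\frac2\delta$&$\eps^{-2}/K$&$K^{c/\ln\ln K}$&no (Th.~\ref{th:explicit})\\
$\le K/2$&any&$0$&$c_1K\eps^{-2}$&$1$&no (Th.~\ref{th:half})\\
$\le K/2$&constant&$0$&$\eps^{-2}/K$&$K^{1/(\ln\ln K)^{c_2}}$&no (Th.~\ref{th:half})\\\hline
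any&$1/(11K^2)$&$<T_0$&$\tilde O(NT_0+N^2)$&$O(K-m)$&yes (Th.~\ref{th:upper})\\
$\le K/2$&$1/(11K^2)$&$<T_0$&$\tilde O(NT_0+N^2)$&$O(\ln(1/\eps))$&yes (Th.~\ref{th:upper})
\end{tabular}
\end{table}

\section{DISCUSSION}

The computational obstacle suspected by \citet{reda} disappears for exact identification, but it is real for the PAC problem that they posed. Under the stated hypotheses, no polynomial-time sampling, stopping or recommendation rule can overcome it.

Our lower bounds are worst-case statements. The instances are built for the purpose and use repeated features, and the minimax results rely on the known bound on $\|\theta\|$. They say nothing about typical data, and they are compatible with optimality as $\delta\to0$ on a fixed instance. Two questions remain open. The first is the exact exponent of the loss of accuracy, between $K^c$ and $K$. The second is whether a logarithmic loss still suffices when $m/K$ is a constant between $1/2$ and $1$.

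\appendix

\section{UPPER BOUNDS FOR EFFICIENT ALGORITHMS}\label{app:upper}

We prove Theorem~\ref{th:upper}. We describe the recommendation rules with exact solutions of their convex programs. Solving these to additive precision $\eps$ takes polynomial time \citep{gls} and changes only the constants.

\subsection{Sampling}

One can compute in polynomial time a distribution $\omega$ on $O(N^2)$ arms such that $x_i^\top V^+x_i\le2N$ for all $i$, where $V=\sum_i\omega_ix_ix_i^\top$ has the span of the features as its range \citep{kiefer,todd}. Pull arm $i$ exactly $\lceil8\omega_iNT_0\ln(2K/\delta)\rceil$ times. Each least-squares estimate of a mean then has variance at most $\rho^2/(2\ln(2K/\delta))$. With probability at least $1-\delta$, all these estimates are within $\rho$ of the truth.

On this event, convex programming finds $\hat\theta\in\B$ whose means are all within $2\rho$ of the estimates. Then $\theta\in\hat\theta+\cH$. So it suffices to return a set that is good on all of $\hat\theta+\cH$.

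\begin{lemma}\label{lem:robust}
For every $\lambda\in\B$, some set of $m$ arms is $3\eps$-good at every point of $\lambda+\cH$.
\end{lemma}

\begin{proof}
Take an $(\eps,m,\delta_0)$-PAC algorithm with $\delta_0=1/(11K^2)$ and $\sup_\theta\bE_\theta[\tau]\le T_0$. Call an arm \emph{spoiled} if it is not $\eps$-good at $(\lambda+h)/3$ for some $h\in\cH$. This point lies in $\B$, and its means are within $\rho$ of those of $\lambda/3$. By Lemma~\ref{lem:com}, a spoiled arm $i$ satisfies $\bP_{\lambda/3}(\tau\le2T_0,\ i\in\hat S)\le\sqrt{e\delta_0}$. Now $K\sqrt{e\delta_0}<1/2\le\bP_{\lambda/3}(\tau\le2T_0)$, so some answer contains no spoiled arm. The claim follows by homogeneity.
\end{proof}

Below, $S$ is the set given by Lemma~\ref{lem:robust} for $\lambda=\hat\theta$.

\subsection{Elimination rule}

Let $q_R(\lambda)$ be the $m$-th largest mean within $R$. It is the largest of the terms averaged in $g_R$, so $g_R\le q_R\le q$. Hence no arm of $S$ is ever removed. If the rule ends with $|R|=m$, then $R=S$. Otherwise, for every $\lambda\in\hat\theta+\cH$,
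\[
\frac{q_R(\lambda)-\min_{j\in R}x_j^\top\lambda}{|R|-m+1}\le g_R(\lambda)-\min_{j\in R}x_j^\top\lambda\le3\eps.
\]
Also $q_R(\lambda)\ge q(\lambda)-3\eps$, because $S\subseteq R$. So every arm of $R$ is $3(K-m+2)\eps$-good at $\lambda$. \qed

\subsection{Pivot rule}

The idea is that $q$ is almost concave near every point. When $m\le K/2$, homogeneity forces it to be almost linear.

For $\lambda\in\B$, the smallest mean in the set of Lemma~\ref{lem:robust} is a concave function that lies between $q-3\eps$ and $q$ on $\lambda+\cH$. Therefore
\begin{equation}\label{eq:concave}
q(\lambda+h)+q(\lambda+h')\le2q\Big(\lambda+\frac{h+h'}2\Big)+6\eps\qquad(h,h'\in\cH).
\end{equation}
Apply this at $\lambda/2$ with $h'=0$. By homogeneity,
\[
q(\lambda+h)-q(\lambda)\ge q(\lambda/2+h)-q(\lambda/2)-6\eps.
\]
Iterate $J=\lceil\log_2(1/\eps)\rceil$ times, starting from $\hat\theta$. Since $q$ is $1$-Lipschitz,
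\[
q(\hat\theta+h)-q(\hat\theta)\ge q(h)-(6J+2)\eps.
\]
As $m\le K/2$, the $m$-th largest mean is at least the $m$-th smallest, that is, $q(h)+q(-h)\ge0$. Adding the bounds for $h$ and $-h$ gives
\begin{equation}\label{eq:convex}
q(\hat\theta+h)+q(\hat\theta-h)\ge2q(\hat\theta)-(12J+4)\eps.
\end{equation}

\emph{A good pivot exists.} Let $j^*$ be the lowest arm of $S$ at $\hat\theta$, so that $x_{j^*}^\top\hat\theta\le q(\hat\theta)$. Let $E=(12J+10)\eps$. For $i\in S$ and $h\in\cH$, inequality \eqref{eq:convex} gives
\[
x_i^\top(\hat\theta+h)+x_{j^*}^\top(\hat\theta-h)\ge2q(\hat\theta)-E.
\]
Minimizing over the symmetric set $\cH$ gives $x_i^\top\hat\theta-W(i,j^*)\ge q(\hat\theta)-E$ for all $m$ arms $i\in S$.

\emph{The chosen pivot gives a good answer.} Let $j$ be the chosen pivot. Every returned arm $i$ then satisfies $x_i^\top\hat\theta-W(i,j)\ge q(\hat\theta)-E$. Hence
\[
x_i^\top(\hat\theta+h)\ge q(\hat\theta)-E+x_j^\top h\qquad(h\in\cH).
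\]
This holds for $m$ arms, so $q(\hat\theta-h)\ge q(\hat\theta)-E-x_j^\top h$. By \eqref{eq:concave} with $h'=-h$, we get $q(\hat\theta+h)\le q(\hat\theta)+E+6\eps+x_j^\top h$. So every returned arm is good at $\hat\theta+h$ with accuracy $2E+6\eps=(24J+26)\eps$. \qed

\section{LOWER BOUNDS FOR $m\le K/2$}\label{app:half}

\subsection{Proof of Theorem~\ref{th:half}(i)}

Take a formula on $\nu$ variables, with three literals per clause and a unique satisfying assignment $a\in\{\pm1\}^\nu$. We show how to find a given bit $a_j$.

\paragraph{Linear forms} Consider the following list of forms in $\xi=(\xi_0,\dots,\xi_\nu)$. The $2\nu$ forms $\pm\xi_i$, for $i\in[\nu]$, appear once. The forms $\xi_0+100(\xi_0\pm\xi_i)$ appear $\nu+1$ times each. So does the form $\xi_0+100(\xi_0+l_1+l_2+l_3)$ of each clause, where the $l$'s are its literals written as $\pm\xi_i$. Let $G$ be the length of the list. For $s\in\{\pm1\}$, let $f_s(\xi)=0.9\xi_0+0.2s\xi_j$.

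We claim that, for every $\xi$, fewer than $G-\nu$ forms of the list exceed $f=f_{a_j}(\xi)$. Otherwise all the repeated forms exceed $f$, and so do $\nu$ of the forms $\pm\xi_i$. With $u=\max_{i\ge1}|\xi_i|$, we get $101\xi_0-100u>0.9\xi_0-0.2u$. Hence $\xi_0>0$, $u<1.01\xi_0$ and $f>0.69\xi_0$. It follows that $|\xi_i|>f$ for all $i\in[\nu]$. A clause falsified by the signs of the $\xi_i$ would have a negative form, so these signs are $a$. But then $|\xi_j|>f=0.9\xi_0+0.2|\xi_j|$, which contradicts $u<1.01\xi_0$.

\paragraph{Instance} Let $F=20G$, $m=F+G-\nu$ and $\theta=(\theta_0,\xi,\pi)$ with $\pi\in\R^F$. For each form $g$ of the list there is an arm of mean $\eps(\theta_0+g(\xi))$. There are $F$ \emph{fillers}, of means $\eps(2\theta_0+F\pi_i)$. For each $s$ there is a \emph{cluster} of $m$ arms of mean $\eps f_s(\xi)$. Thus $K=3m+\nu\le4F$, and all features lie in $\B$ for large $K$.

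Cluster $a_j$ is $\eps$-good on all of $\B$. Otherwise, $m$ arms would exceed it by more than $\eps$. None of them is in a cluster and at most $F$ are fillers. Since $\theta_0\le1$, at least $G-\nu$ forms would exceed $f_{a_j}$, against the claim. So $T^*=0$.

\paragraph{Reduction} Let $c_1=1/40000$ and $T=c_1K\eps^{-2}$. Suppose that $\Succ_\theta(T,1)\ge0.9$ for all $\theta$. Let $\bP_0$ be the law at the known parameter $(1,0,0)$.

First take $\xi=t(1,a)$, $\pi=0$ and $\theta_0=\sqrt{1-(\nu+1)t^2}$, with $t>0$ small. Then $G-\nu$ forms are at least $t$, so $q\ge\eps(\theta_0+t)$. Cluster $-a_j$ has mean $0.7t\eps$, so it is not $\eps$-good. Letting $t\to0$ in Lemma~\ref{lem:com} gives
\[
\bP_0(\tau\le T,\ \hat S\text{ avoids cluster }-a_j)\ge0.9.
\]

Next take $\xi=0$, $\pi=-5e_i/F$ and $\theta_0=\sqrt{1-25/F^2}$. Filler $i$ has mean at most $-3\eps$ while $q\ge0$, so it is not $\eps$-good. Its mean has moved by at most $6\eps$, and all others by at most $50\eps/F^2$. Averaged over $i$, the first bound of Lemma~\ref{lem:com} is at most $\frac12(37\eps^2T/F)^{1/2}\le0.05$, by Jensen's inequality. So the average over $i$ of $\bP_0(\tau\le T,\ \text{filler }i\notin\hat S)$ is at least $0.85$. An answer that avoids both clusters omits at most $\nu\le F/20$ fillers. Hence
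\[
\bP_0(\tau\le T,\ \hat S\text{ meets a cluster})\ge0.8.
\]

With probability at least $0.7$, the simulated answer therefore meets cluster $a_j$ and not the other one. Majority votes recover all of $a$ in polynomial time. If this worked for all large formulas, then $\mathrm{NP}=\mathrm{RP}$. \qed

\subsection{Proof of Theorem~\ref{th:half}(ii)}

In this subsection $n$ and $k$ refer to a graph. \citet{manurangsi} proved that, for some constant $c_0$ and $g=n^{1/(\ln\ln n)^{c_0}}$, the Exponential Time Hypothesis rules out distinguishing in polynomial time between two kinds of graphs on $n$ vertices. In the first kind there is a $k$-clique. In the second, every $k$ vertices span at most $\binom k2/g$ edges. The reduction is deterministic, so rETH rules out randomized algorithms as well. We may assume that the edge set $E$ satisfies $|E|\ge\binom k2\ge g$, since the problem is trivial otherwise. We may also decrease $\delta$ to a rational.

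\paragraph{Instance} Let $N=n^{20}$, and let $s$ be the largest perfect square that is at most $\delta N/k$. Draw an independent uniform permutation $\pi_v$ of $[N]$ for each vertex $v$. For each \emph{block} $b\in[N]$ and each edge $uv$, create an arm with feature
\[
\tfrac14\eps\sqrt s\,\big(e_{\pi_u(b)}+e_{\pi_v(b)}\big).
\]
Each coordinate is used by at most $2|E|$ arms. Add $2s|E|$ arms with feature zero, and let $m=2s|E|+\binom k2$. Then $K=(N+2s)|E|\le3n^{22}$ and $m=o(K)$.

At any $\theta\in\B$, fewer than $s$ coordinates exceed $1/\sqrt s$ in absolute value. Arms that use none of them have means in $[-\eps/2,\eps/2]$, so $q(\theta)\le\eps/2$. If the graph has a $k$-clique, return the zero arms and the edges of the clique in a uniformly random block. These edges use a large coordinate with probability at most $ks/N\le\delta$. So $T^*(I,\delta)=0$, whatever the permutations are.

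\paragraph{A successful algorithm uses few coordinates} Let $\kappa=g^{1/5}$ and $s'=\lfloor s/(25\kappa^2)\rfloor$. For large $n$, $s'\ge s/(50\kappa^2)\ge\delta N/(100k\kappa^2)$. For $D\subseteq[N]$ of size $s'$, consider $\theta=-\mathbf 1_D/\sqrt{s'}$. Here $q=0$, every arm that uses $D$ has mean below $-\kappa\eps$, and all means are at most $4\kappa\eps$ in absolute value.

Suppose that $\Succ_\theta(\eps^{-2}/K,\kappa)\ge1/10$ for all $\theta$. Run the algorithm at $\theta=0$, and let $U$ be the set of coordinates used by its answer. By Lemma~\ref{lem:com}, for every $D$, it stops in time with $U\cap D=\emptyset$ with probability at least $1/10-o(1)$. A uniformly random $D$ avoids $U$ with probability at most $\exp(-|U|s'/N)$, which is $o(1)$ when $|U|\ge k\sqrt g/12$. So, with probability at least $1/20$, the answer contains
\begin{equation}\label{eq:dense}
\textstyle\binom k2\text{ nonzero arms that together use fewer than }k\sqrt g/12\text{ coordinates.}
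\end{equation}

\paragraph{This is impossible for graphs of the second kind} For a set $U$ of coordinates and a set $B$ of blocks, let $Y(U,B)$ count the pairs $(b,v)$ with $b\in B$ and $\pi_v(b)\in U$. With probability $1-o(1)$, we have $Y(U,B)<\frac32(|U|+|B|)$ for all nonempty $U$ and $B$ of size at most $n^2$. Indeed, there are at most $(2N)^t$ choices with $|U|+|B|=t$. Each involves at most $n^3$ pairs $(b,v)$, and each pair lands in $U$ with conditional probability at most $2n^2/N$. So the failure probability is at most $\sum_{t\ge1}(2N)^t(2n^5/N)^{3t/2}=o(1)$.

On this event, suppose that \eqref{eq:dense} holds. Let $U$ and $B$ be the coordinates and blocks of these arms. Each block contributes at least $2$ to $Y=Y(U,B)$, so $Y<6|U|<k\sqrt g/2$. In a graph of the second kind, any $j\le k\sqrt g$ vertices span at most $jk/(2\sqrt g)$ edges. For $j\le k$, this is the geometric mean of the bounds $j^2/2$ and $k^2/(2g)$. For $j\ge k$, averaging over $k$-subsets gives the bound $j^2/(2g)$. Summing over blocks yields $\binom k2\le Yk/(2\sqrt g)<k^2/4$, which is false.

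So if the algorithm succeeded on all large instances with $T^*(I,\delta)=0$, counting the coordinates used by its answer would distinguish the two kinds of graphs in randomized polynomial time. Finally, $\kappa\ge K^{1/(\ln\ln K)^{c_0+1}}$ for large $n$. \qed

\section{TECHNICAL LEMMAS}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:com}]
By the chain rule, the Kullback--Leibler divergence between the two laws of the first $T$ rounds is $\frac12\sum_i\bE_\theta[N_i(T)]\Delta_i^2$. Pinsker's inequality gives the first bound. Under $\bP_\lambda$, a pull of arm $i$ multiplies the likelihood ratio by a factor with conditional second moment $e^{\Delta_i^2}$. The Cauchy--Schwarz inequality gives the second bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:atom}]
By scaling we may assume that $z_0=1$. For each $U$ with $|U|\le4$, the vector $z(U,\cdot)$ is then the law of a random pattern $(X_u)_{u\in U}$. These laws are consistent, so every event involving at most four points has a well-defined probability. Each step below takes place within one such set of points.

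\paragraph{1. A random point is a fingerprint.} Let $X'$ be an independent copy of $X$, and let $Y=X-X'$. Define
\[
D(v,u)=\Pr(Y_v\ne0,\ Y_u=0).
\]
Working on $\{u,v,w\}$ and distinguishing whether $Y_w=0$ shows that $D(v,u)\le D(v,w)+D(w,u)$.

Patterns are restrictions of multilinear polynomials. So, for $s\in\F$, the identity $Y_{w+se_i}=Y_w+s(Y_{w+e_i}-Y_w)$ holds on $\{w,w+e_i,w+se_i\}$. Thus
\[
D(w,w+se_i)=\Pr\big(Y_w\ne0,\ Y_w+s(Y_{w+e_i}-Y_w)=0\big).
\]
These events all concern the pair $\{w,w+e_i\}$, and they are disjoint for different $s$. So the average of $D(w,w+se_i)$ over $s$ is at most $1/p$.

Fix $v$ and let $u$ be uniform in $\F^\ell$. Walk from $v$ to $u$ by replacing one coordinate at a time. Given the earlier steps, each step adds a uniform multiple of a basis vector. Hence
\begin{equation}\label{eq:finger}
\bE_u[D(v,u)]\le\ell/p\qquad\text{for every }v\in\F^\ell.
\end{equation}

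\paragraph{2. One heavy pair determines the whole cube.} Let
\[
\mathrm{err}(u,b,v)=\Pr(X_u=b)-\max_{c\in\F}\Pr(X_u=b,X_v=c).
\]
Then
\[
D(v,u)=\sum_b\Big(\Pr(X_u=b)^2-\sum_c\Pr(X_u=b,X_v=c)^2\Big)\ge\sum_bz(u,b)\,\mathrm{err}(u,b,v).
\]
Sum over $u\in\F^\ell$ and $v\in\{0,1\}^\ell$. By \eqref{eq:finger}, the total is at most $p^\ell n\ell/p$. At least $p^\ell$ pairs have $z(u,b)\ge t$, so one of them satisfies
\[
\sum_{v\in\{0,1\}^\ell}\mathrm{err}(u,b,v)\le\frac{n\ell}{pt}.
\]
Fix this pair $(u,b)$. For $v\in\{0,1\}^\ell$, let $a(v)$ be a value $c$ that attains the maximum in $\mathrm{err}(u,b,v)$.

\paragraph{3. The cube determines every point.} For $w\in\F^\ell$, let $\psi(w)=\Pr(X_u=b,\ X_w\ne a(w))$. On the cube, $\psi(v)=\mathrm{err}(u,b,v)$. Suppose that some coordinate of $w$ is not in $\{0,1\}$, and let $w^0$ and $w^1$ be obtained by setting it to $0$ and to $1$. On $\{u,w,w^0,w^1\}$, both $X_w$ and $a(w)$ are the same affine combination of the corresponding values at $w^0$ and $w^1$. So $\psi(w)\le\psi(w^0)+\psi(w^1)$. Repeating this bounds $\psi(w)$ by a sum over distinct points of the cube. Hence $\psi(w)\le n\ell/(pt)$ for all $w$.

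Finally, let $|U|\le3$. A union bound on $U\cup\{u\}$ gives
\[
z(U,a_U)\ge\Pr(X_u=b)-\sum_{w\in U}\psi(w)\ge t-\frac{3n\ell}{pt}.\qedhere
\]
\end{proof}

\end{document}
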